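\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Convergence of Stochastic Power Iterations\\ for Non-Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find a leading eigenpair of an arbitrary $d\times d$ matrix from a stream of $T$ bounded, unbiased samples of it. When the matrix is positive semidefinite, stochastic gradient descent is known to converge at the statistically optimal rate $\tilde{\Ocal}(T^{-1/2})$ without any eigengap. We determine the eigengap-free rate when symmetry is dropped, and show that it is $\tilde{\Theta}(T^{-1/3})$. A single-pass algorithm, which stores a constant number of vectors and multiplies each sample by one of them, reaches this backward error for every matrix. Its sample size does not depend on an eigengap, on the Jordan structure, or on any condition number. Conversely, no algorithm which multiplies the samples by $T$ adaptively chosen vectors can do better, although the empirical mean still attains $\tilde{\Ocal}(T^{-1/2})$. Thus, the statistical optimality of SGD-like methods for PCA does not extend to general eigenproblems.
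\end{abstract}

\section{Introduction}

Let $\tilde{A}_1,\tilde{A}_2,\ldots$ be i.i.d. $d\times d$ matrices with an unknown mean $A$. We wish to approximately solve
\begin{equation}\label{eq:obj}
\max\left\{|z|~:~A\bw=z\bw,~\norm{\bw}=1\right\}.
\end{equation}
With $\tilde{A}_t=\bx_t\bx_t^\top$, this is streaming principal component analysis (PCA). In many other instances, $A$ is not symmetric. Examples include the transition matrix of a non-reversible chain, a lagged covariance matrix, and the Jacobian of a stochastic game.

Statistically, symmetry is of no importance. The empirical mean of $T$ bounded samples is within $\Ocal(\sqrt{\log(d)/T})$ of $A$ in spectral norm, so dense linear algebra solves (\ref{eq:obj}) with a residual $\norm{A\bw-z\bw}$ of that order. The price is $d^2$ memory. The cheap alternative is to multiply each sample by a vector and then discard it. This is what stochastic gradient descent (SGD, or Oja's method \cite{oja}) and the mini-batch power method \cite{hardt} do.

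Shamir \cite{shamir} asked whether such methods can compete with the empirical solution, and gave the first guarantee for SGD which needs no eigengap, a stochastic counterpart of the bounds in \cite{kw}. For positive semidefinite $A$, the answer is now known to be positive. Near-optimal rates were proved with an eigengap in \cite{jain}, and without one in \cite{allenzhu} for rank-one samples and in \cite{gu} for general samples. In particular, the Rayleigh quotient converges at the rate $\tilde{\Ocal}(T^{-1/2})$.\footnote{The notation $\tilde{\Ocal},\tilde{\Omega},\tilde{\Theta}$ suppresses polylogarithmic factors. The letters $c,C$ denote positive numerical constants.} Some of these results allow non-symmetric samples, but all of them need a symmetric mean.

Without symmetry, there are two new obstacles. First, the iterates need not approach any eigenvector, even without noise, as the example of a cyclic shift shows. Second, the powers of $A$ can grow enormously before their asymptotic rate sets in \cite{te}, so a small amount of noise can take over the iteration. Guarantees for arbitrary matrices have been obtained by randomly perturbing a matrix which is known exactly \cite{banks,shah}. We are not aware of such a guarantee for stochastic power iterations.

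Our results are as follows:
\begin{itemize}
\item For every $A$, a Fourier average of the mini-batch power iterates is an approximate leading eigenvector, with residual $\tilde{\Ocal}(T^{-1/3})$ (Thm.~\ref{thm:main}).
\item The same rate is attainable in a single pass, with a constant number of vectors in memory (Thm.~\ref{thm:memory}).
\item The exponent $1/3$ is optimal among all algorithms which access the samples through products $\tilde{A}_t\bw$, regardless of memory and runtime (Thm.~\ref{thm:lower}). This holds even if the leading eigenvalue is simple and perfectly conditioned.
\end{itemize}
These results have some limitations. The logarithmic factors in Thm.~\ref{thm:memory} are large, and we did not try to optimize them. The residual bound is unconditional, but the distance of $|z|$ from the spectral radius depends on the sensitivity of that radius, as defined below. Finally, the lower bound does not cover algorithms which also multiply by the adjoints $\tilde{A}_t^*$, and we leave the optimal rate in that model open.

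\section{Setting}

Vectors are written in bold and lie in $\C^d$, where $d\geq 2$. For a matrix, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. For a finite sequence of vectors $u=(\bu_k)$, we let
\[
\norm{u}^2=\sum_k\norm{\bu_k}^2,\qquad \hat{u}(\zeta)=\sum_k\zeta^{-k}\bu_k .
\]
Our only assumptions are that $\E[\tilde{A}_t]=A$, that $\norm{A}\leq 1$, and that $\norm{\tilde{A}_t-A}\leq b$ almost surely.

Let $\rho$ be the spectral radius of $A$. For $\epsilon\in(0,1/2]$, let
\[
\rho_\epsilon~=~\max\left\{|z|:\norm{A\bw-z\bw}\leq\epsilon\text{ for some unit }\bw\right\}~=~\max_{\norm{E}\leq\epsilon}\rho(A+E)
\]
be the pseudospectral radius \cite{te}, which satisfies $\rho+\epsilon\leq\rho_\epsilon\leq1+\epsilon$. We call $(z,\bw)$ an \emph{$\epsilon$-leading pair} if $\norm{\bw}=1$ and
\begin{equation}\label{eq:goal}
\norm{A\bw-z\bw}\leq\epsilon,\qquad |z|\geq\rho-L(\rho_\epsilon-\rho),\qquad\text{where } L=20\log(d/\epsilon).
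\end{equation}
The first condition says that $(z,\bw)$ is an exact eigenpair of a matrix within $\epsilon$ of $A$. It lets $|z|$ exceed $\rho$ by up to $\rho_\epsilon-\rho$, and the second condition lets $|z|$ fall short by the same amount, up to a logarithmic factor. If $A$ is diagonalizable with eigenvector condition number $\kappa$, then $\rho_\epsilon-\rho\leq\kappa\epsilon$. If $A$ is positive semidefinite, then (\ref{eq:goal}) implies $\bw^*A\bw\geq\rho-(L+1)\epsilon$, which is the type of guarantee sought in \cite{shamir}.

A \emph{batch} is the average $B$ of $M$ fresh samples. A product $B\bw$ can be accumulated in $\Ocal(d)$ memory, with one matrix-vector product per sample. The matrix Hoeffding inequality \cite{tropp}, applied to the Hermitian dilation, gives
\begin{equation}\label{eq:hoeffding}
\Pr(\norm{B-A}>s)\leq 2d\exp(-Ms^2/8b^2).
\end{equation}
By \emph{batches of accuracy $s$}, we mean that $M$ is large enough for all the batches used to satisfy $\norm{B-A}\leq s$, with the required probability. Throughout, we set $\eta=\epsilon/2000$.

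\section{Convergence Without Symmetry or an Eigengap}

We begin with a simple algorithm, which stores its iterates. It reads $|z|$ off their growth and the phase of $z$ off their oscillation. Let $n=\lceil 2\log(20\sqrt{d}/\eta^2)/\eta\rceil$, and use batches of accuracy $s=\eta/10$.
\begin{itemize}
\item Draw $\bw_0$ uniformly from the unit sphere, and let $\bw_k=B_k\bw_{k-1}$ for $k=1,\ldots,2n$.
\item Compute
\begin{equation}\label{eq:radius}
r=\max_{0\leq k\leq n}\left(\eta\norm{\bw_k}\right)^{1/(k+1)},
\end{equation}
and let $\bu_k=r^{-(k+1)}(1+\eta)^{-\max\{0,k-n\}}\bw_k$ for $k=0,\ldots,2n$.
\item Draw a $(2n+2)$-th root of unity $\zeta$ with probability proportional to $\norm{\hat{u}(\zeta)}^2$. Return $z=r\zeta$ and $\bw=\hat{u}(\zeta)/\norm{\hat{u}(\zeta)}$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $A$, the algorithm above returns an $\epsilon$-leading pair with probability at least $0.45$, using
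\[
T=\Ocal\left(\frac{\log(d/\epsilon)}{\epsilon}+\frac{b^2\log^2(d/\epsilon)}{\epsilon^3}\right)
\]
samples.
\end{theorem}

Subsection~\ref{subsec:main} contains the proof. In terms of $T$, the residual is $\tilde{\Ocal}((b^2/T)^{1/3}+1/T)$. Extracting eigenvectors from a trajectory by Fourier averaging is an old idea \cite{neuhauser,mezic}, and our use of Parseval's identity follows the proof of the Gearhart--Pr\"uss theorem \cite{pruss}. What makes it work for every matrix is the data-dependent radius (\ref{eq:radius}), together with the damping in the second half.

This algorithm keeps $\tilde{\Ocal}(1/\epsilon)$ vectors, because $\zeta$ is known only at the end. One would like to choose $\zeta$ in one run, and accumulate $\hat{u}(\zeta)$ in a second run on fresh samples. However, when $A$ amplifies the noise, two runs may have little in common. Our remedy is to make use of this failure: if the runs disagree, then the noise contains strongly amplified directions. We record the noise, feed it back as an input, and try again at a larger radius.

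Formally, let $\Lambda=\lceil C\log(d/\epsilon)\rceil$ for a sufficiently large $C$, and let
\[
m=\lceil4\Lambda^2/\eta\rceil,\qquad N=\Lambda^3m,\qquad J=8\Lambda^{11},\qquad s=\eta\Lambda^{-14}.
\]
A \emph{run} with radius $r$ and input $f=(\bff_0,\ldots,\bff_n)$ uses fresh batches of accuracy $s$ to compute $\bu_0=\bff_0/r$ and
\begin{equation}\label{eq:run}
\bu_k=\frac{B_k\bu_{k-1}+\bff_k}{r}\quad(1\leq k\leq n),\qquad
\bu_k=\frac{B_k\bu_{k-1}}{(1+\eta)r}\quad(n<k\leq n+m).
\end{equation}
To initialize, compute a radius $r_1$ by (\ref{eq:radius}) with $n=N$. Define $r_i=r_1e^{\Delta_i}$, where
\[
\Delta_1=0,\qquad \Delta_{i+1}=\Delta_i+\max\left\{\frac{1}{3N},\frac{\Delta_i}{2\Lambda^2}\right\}.
\]
The first input has $n=N$, a fresh uniformly random unit vector $\bff_0$, and $\bff_k=0$ for $k>0$. Then, for $i=1,2,\ldots$ and as long as $r_i\leq4$, perform the following round. All Gaussians in it are fresh, independent and standard complex.
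\begin{itemize}
\item Perform a run $u$ with radius $r_i$ and input $f$. Along the way, store the scalars $\inner{\bh,\bu_k}$ for a Gaussian vector $\bh$, and accumulate
\[
\bv=\sum_{k=1}^{n+m}\sum_{l=1}^{J}\alpha_{k,l}\,\bxi_{k,l},\qquad
\bxi_{k,l}=\frac{1}{\sqrt{J}}\left(B^{(1)}_{k,l}-B^{(2)}_{k,l}\right)\bu_{k-1}.
\]
Here the $\alpha_{k,l}$ are Gaussian, and the $B^{(1)}_{k,l},B^{(2)}_{k,l}$ are additional fresh batches.
\item Draw an $(n+m+2)$-th root of unity $\zeta$ with probability proportional to $|\inner{\bh,\hat{u}(\zeta)}|^2$ (arbitrarily, if these all vanish).
\item Perform a second run $u'$ with the same radius and input, and accumulate $\hat{u}'(\zeta)$. If it is non-zero, report the candidate $(r_i\zeta,\,\hat{u}'(\zeta)/\norm{\hat{u}'(\zeta)})$.
\item Increase $n$ by $2m$, and let the next input be $\bff_j=g_j\bv$ for $j=0,\ldots,n$, with Gaussian $g_j$.
\end{itemize}
A candidate $(z,\bw)$ is accepted if $\norm{B\bw-z\bw}\leq1700\eta$ for a fresh batch $B$. We repeat the whole procedure $\lceil32\Lambda^3\log(2/\delta)\rceil$ times, and return the accepted candidate with the largest $|z|$.

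\begin{theorem}\label{thm:memory}
For every $A$ and $\delta\in(0,1)$, this algorithm returns an $\epsilon$-leading pair with probability at least $1-\delta$. It makes a single pass over $\tilde{\Ocal}(1/\epsilon+b^2/\epsilon^3)$ samples and multiplies each by one vector. It stores $\Ocal(1)$ vectors and $\tilde{\Ocal}(1/\epsilon)$ scalars.
\end{theorem}

The proof is given in Subsection~\ref{subsec:memory}.

\section{A Matching Lower Bound, Even with an Eigengap}

A \emph{$T$-query algorithm} adaptively chooses $T$ pairs $(t,\bw)$, observes $\tilde{A}_t\bw$ for each, and returns a unit vector. It may be randomized, has unlimited memory, and may query a sample more than once. This covers SGD with any step sizes, momentum and block methods, and variance-reduced methods.

\begin{theorem}\label{thm:lower}
Let $\epsilon\leq c$, $2\epsilon\leq\gamma\leq1/(2\log_2(1/\epsilon))$ and $d\geq((1+b)/\epsilon)^C$. Consider any $T$-query algorithm with
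\[
T~\leq~c\,\frac{\log d}{\gamma}\left(1+\frac{b^2}{\epsilon^2\log^2(1/\epsilon)}\right).
\]
Then there is a distribution satisfying our assumptions for which the following hold:
\begin{itemize}
\item $A$ has a simple eigenvalue $\rho=\frac12+\gamma$, whose left and right unit eigenvectors are the same vector $\bv$. All other eigenvalues have modulus at most $\frac12$, and $\rho_\epsilon=\rho+\epsilon$.
\item Any unit $\bw$ with $\norm{A\bw-z\bw}\leq\epsilon$ for some $|z|\geq\frac12+2\epsilon$ satisfies $|\inner{\bv,\bw}|>\frac12$.
\item With probability at least $0.9$, the algorithm's output satisfies $|\inner{\bv,\bw}|\leq\frac12$.
\end{itemize}
\end{theorem}

We prove this in Subsection~\ref{subsec:lower}. Choosing $d=\lceil((1+b)/\epsilon)^C\rceil$ and $\gamma=(L+2)\epsilon$ shows that both terms in our upper bounds are tight up to logarithmic factors:

\begin{corollary}
For sufficiently small $\epsilon$, $b\leq1/\epsilon$ and some $d=\mathrm{poly}(1/\epsilon)$, any algorithm which finds an $\epsilon$-leading pair with probability greater than $0.1$ needs, in the worst case,
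\[
\Omega\left(\frac1\epsilon+\frac{b^2}{\epsilon^3\log^2(1/\epsilon)}\right)
\]
queries.
\end{corollary}

For comparison, the mean $\hat{A}$ of $\Ocal(1+b^2\log(d)/\epsilon^2)$ samples is likely to satisfy $\norm{\hat{A}-A}\leq\epsilon/2$. In that case, among the pairs with residual at most $\epsilon/2$ for $\hat{A}$, one with the largest $|z|$ is $\epsilon$-leading for $A$.

The loss is not caused by measuring the error through the residual. For positive semidefinite $A$ with eigengap $\gamma$, SGD attains constant correlation with $\bv$ after $\tilde{\Ocal}(1/\gamma+b^2/\gamma^2)$ samples \cite{jain,gu}. With $\gamma=2\epsilon$, Thm.~\ref{thm:lower} shows that this same task can require $\tilde{\Omega}(b^2/\gamma^3)$ queries without symmetry. Earlier lower bounds for eigenvector computation from matrix-vector products, such as \cite{simchowitz,bakshi,chen}, concern exact products. The new phenomenon here is that the cost of the noise multiplies the number of iterations.

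\section{Proofs}

In the first two subsections, we replace by $A$ any batch with $\norm{B-A}>s$. By (\ref{eq:hoeffding}), with the stated sample sizes this affects the execution with probability at most $0.01$ in Thm.~\ref{thm:main}, and at most $\delta/2$ in Thm.~\ref{thm:memory}. The modified batches are i.i.d. and always satisfy $\norm{B-A}\leq s\leq\eta/10$, which is all we will use. In particular, the radius in (\ref{eq:radius}) lies in $[\eta,2]$. We write $M_{j,k}=B_k\cdots B_{j+1}$, with $M_{j,j}=I$.

We need two standard facts. For a fixed matrix $M$ and a uniformly random unit vector $\bw_0$,
\begin{equation}\label{eq:overlap}
\Pr\left(\norm{M}>10\sqrt{d}\,\norm{M\bw_0}\right)\leq0.01,
\end{equation}
since $\Pr(|\inner{\bx,\bw_0}|^2\leq t)=1-(1-t)^{d-1}\leq dt$ for any unit $\bx$. Also, if $q$ is a non-zero positive semidefinite quadratic form in standard complex Gaussians, then
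\begin{equation}\label{eq:smallball}
\Pr(q\leq t\,\E[q])\leq et.
\end{equation}
Indeed, if its eigenvalues $a_i$ sum to $1$, then this probability is at most $e\,\E[e^{-q/t}]=e\prod_i(1+a_i/t)^{-1}\leq et$.

\subsection{Proof of Thm.~\ref{thm:main}}\label{subsec:main}

The proof has two parts. We first show that a run which is large compared to its input and its last term has Fourier coefficients which are approximate eigenvectors. This step does not compare the run to its noiseless version. We then show that the radius is large enough.

\begin{lemma}\label{lem:parseval}
Let $u$ satisfy (\ref{eq:run}), for any $n,m$ and $r\leq4$. Suppose that $\norm{f}\leq2\eta\norm{u}$ and $\norm{\bu_{n+m}}\leq\eta\norm{u}$. Then, summing over the $(n+m+2)$-th roots of unity,
\[
\sum_\zeta\norm{(A-r\zeta I)\hat{u}(\zeta)}^2\leq(8\eta)^2\sum_\zeta\norm{\hat{u}(\zeta)}^2 .
\]
\end{lemma}
\begin{proof}
Extend $u$ by zeros, and let $\bx_k=A\bu_{k-1}-r\bu_k$ for $0\leq k\leq n+m+1$. Then $\bx_0=-\bff_0$, $\bx_{n+m+1}=A\bu_{n+m}$, and
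\[
\bx_k=(A-B_k)\bu_{k-1}-\bff_k\quad(1\leq k\leq n),\qquad
\bx_k=(A-B_k)\bu_{k-1}+\eta r\bu_k\quad(n<k\leq n+m).
\]
Hence $\norm{x}\leq s\norm{u}+\norm{f}+4\eta\norm{u}+\norm{\bu_{n+m}}\leq8\eta\norm{u}$. Since $\hat{x}(\zeta)=\zeta^{-1}(A-r\zeta I)\hat{u}(\zeta)$, the claim follows from Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:radius}
If $n\geq4/\eta$, then with probability at least $0.99$, the radius in (\ref{eq:radius}) satisfies $r\geq\rho-L(\rho_\epsilon-\rho)$.
\end{lemma}
\begin{proof}
Let $R=\rho_\eta\leq\rho_\epsilon$, $q=\rho/R$ and $a=1-q$, so that $a\geq\eta/2$. If $a>1/10$, then $L(R-\rho)\geq\rho$ and there is nothing to prove. Assume that $a\leq1/10$.

Let $A\bv=\lambda\bv$, with $|\lambda|=\rho$ and $\norm{\bv}=1$. Define $\by_0=0$ and $\by_k=A\by_{k-1}+\bx_{k-1}$, where $\bx_k=(B_{k+1}-A)M_{0,k}\bv$ for $k<n$, and $\bx_k=0$ afterwards. Then $\by_k=M_{0,k}\bv-\lambda^k\bv$ for $k\leq n$. On the circle $|z|=R$, we have $\hat{y}(z)=(zI-A)^{-1}\hat{x}(z)$ and $\norm{(zI-A)^{-1}}\leq1/\eta$. Writing $Y^2=\sum_kR^{-2k}\norm{\by_k}^2$, Parseval's identity gives
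\[
Y\leq\frac{s}{\eta}\left(Y+(1-q^2)^{-1/2}\right),\qquad\text{and therefore}\qquad Y^2\leq\frac{1}{81(1-q^2)}.
\]
Let $k_1=\lceil1/(2a)\rceil$. Then $q^{2k_1}\geq0.9^{12}>0.28$ and $q^{2n}\leq e^{-4}$, so $\sum_{k=k_1}^nq^{2k}\geq1/(4(1-q^2))$. It follows that some $k\in[k_1,n]$ has $\norm{\by_k}\leq\rho^k/2$, and thus $\norm{M_{0,k}}\geq\rho^k/2\geq\rho^{k+1}/2$. This $k$ does not depend on $\bw_0$. By (\ref{eq:overlap}), with probability at least $0.99$,
\[
r\geq\rho\left(\frac{\eta}{20\sqrt{d}}\right)^{1/(k+1)}\geq\rho-2a\rho\log\frac{20\sqrt{d}}{\eta}\geq\rho-L(R-\rho).\qedhere
\]
\end{proof}

We can now prove the theorem. The algorithm's sequence $u$ satisfies (\ref{eq:run}) with $m=n$ and $f=(\bw_0,0,\ldots,0)$. By the choice of $r$, we have $\max_{k\leq n}\norm{\bu_k}=1/\eta$, so $\norm{f}\leq\eta\norm{u}$. The matrices $M_{0,n}$ and $M_{n,2n}$ are i.i.d., so by symmetry and (\ref{eq:overlap}), with probability at least $0.49$,
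\[
\norm{M_{n,2n}}\leq\norm{M_{0,n}}\leq10\sqrt{d}\,\norm{\bw_n}\leq20\sqrt{d}\,r^n/\eta .
\]
On this event, $\norm{\bu_{2n}}\leq(20\sqrt{d}/\eta)(1+\eta)^{-n}\norm{\bu_n}\leq\eta\norm{u}$. By Lemma~\ref{lem:parseval}, the squared residual then has expectation at most $(8\eta)^2$ over the choice of $\zeta$, so it exceeds $\epsilon^2$ with probability less than $0.01$. Together with Lemma~\ref{lem:radius} and the replacement of batches, this proves the theorem.

\subsection{Proof of Thm.~\ref{thm:memory}}\label{subsec:memory}

Let $G_i$ be the event that the first run of round $i$ satisfies $\eta\norm{u}\geq\norm{f}>0$. We will show that $G_1$ has constant probability, and that $G_i$ is impossible once $r_i>4$. The main step is to show that any drop in $\Pr(G_i)$ from one round to the next is paid for by the probability of a good candidate.

We begin with a lemma which relates the difference between two runs to the effect of single batches. It uses the forward-backward martingale decomposition of Lyons and Zheng \cite{lyons}.

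\begin{lemma}\label{lem:hybrid}
Let $\omega,\omega'$ be independent copies of a finite i.i.d. sequence, and let $F$ be a bounded function of such a sequence, with values in a Euclidean space. Let $V_k$ be the variance of $F(\omega_{<k},\,\cdot\,,\omega'_{>k})$ over its $k$-th argument, and let $V=\sum_kV_k$. Then for any $\beta>0$,
\[
\E\left[\norm{F(\omega)-F(\omega')}^2\,\mathbf{1}_{V\leq\beta}\right]\leq4\beta .
\]
\end{lemma}
\begin{proof}
Let $\mu_k$ be the mean of $F(\omega_{<k},\,\cdot\,,\omega'_{>k})$ over its $k$-th argument. By telescoping,
\[
F(\omega)-F(\omega')=\sum_k\left(F(\omega_{\leq k},\omega'_{>k})-\mu_k\right)-\sum_k\left(F(\omega_{<k},\omega'_{\geq k})-\mu_k\right).
\]
Given $\omega'$, the terms of the first sum are martingale differences with conditional variances $V_k$. Multiply the $k$-th term by the indicator of $\sum_{j\leq k}V_j\leq\beta$, which is determined by $\omega'$ and $\omega_{<k}$. The resulting sum has second moment at most $\beta$, and equals the original sum when $V\leq\beta$. The second sum is treated in the same way, by conditioning on $\omega$ and letting $k$ decrease.
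\end{proof}

Let $r_*$ be the smallest median of $r_1$. By Lemma~\ref{lem:radius}, $r_*\geq\rho-L(\rho_\epsilon-\rho)$. Until the last step of the proof, we condition on a value $r_1\geq r_*$, which fixes all the radii. Set
\[
\nu=\Lambda^{-4},\qquad\beta=\Lambda^{-7}.
\]
Taking the constant in $\Lambda$ large enough, we have $3N\Lambda\leq e^{\Lambda/10}$. If $r_i\leq4$, then $\Delta_i\leq\log(4/\eta)\leq\Lambda$. Also, $\Delta_2=1/(3N)$ and $\Delta_{i+1}\geq\Delta_ie^{1/(4\Lambda^2)}$. Therefore, the number of rounds $I$ satisfies $I+1\leq\Lambda^3$, and $n+m<3N$ in rounds $1,\ldots,I+1$. Round $I+1$ is used only in the analysis. Its radius exceeds $4$, so (\ref{eq:run}) gives $\norm{u}\leq\norm{f}/2$, and hence $\Pr(G_{I+1})=0$.

Call a run \emph{regular} if its batches satisfy $\norm{M_{j,k}}\leq e^{\Lambda^2}r_1^{k-j}$ for all $j\leq k$.

\begin{lemma}\label{lem:regular}
Each run is regular with probability at least $1-\nu$.
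\end{lemma}
\begin{proof}
Let $H=20\sqrt{d}/\eta$. An independent copy of the initial radius is at most $r_1$ with probability at least $1/2$. Applying (\ref{eq:overlap}) at the maximizing index below, we get
\[
\Pr\left(\max_{k\leq N}\norm{M_{0,k}}r_1^{-k}>H\right)\leq0.51 .
\]
Now multiply the matrices $B_k/r_1$ one at a time, and start a new product whenever the norm of the current one exceeds $H$. A completed product has norm at most $2H/\eta\leq e^{\Lambda/3}$. By independence, $\Lambda$ products are completed within $N$ steps with probability at most $0.51^\Lambda$. Otherwise, $\norm{M_{0,k}}r_1^{-k}\leq e^{\Lambda^2/3}$ for all $k\leq N$. A union bound over the at most $3N$ starting times has total failure probability $3N\cdot0.51^\Lambda\leq\nu$. Finally, any interval of the run splits into three intervals of length at most $N$.
\end{proof}

Let $p_i$ be the probability that round $i$ reports a candidate with residual at most $1600\eta$.

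\begin{lemma}\label{lem:round}
For every $i\leq I$, we have $\Pr(G_i)\leq2p_i+\Pr(G_{i+1})+13\nu$.
\end{lemma}
\begin{proof}
Let $\omega,\omega'$ be the sequences of batches $B_k$ in the two runs of round $i$, and let $\omega^+$ be the corresponding sequence in the first run of round $i+1$. Say that the two runs \emph{agree} if $\norm{u-u'}\leq\norm{u}/100$.

\emph{Step 1: Agreement gives a good candidate.} Suppose that $G_i$ holds, that the runs agree, and that $u'$ is regular. Then $\norm{f}\leq2\eta\norm{u'}$ and
\[
\norm{\bu'_{n+m}}\leq e^{\Lambda^2}(1+\eta)^{-m}\norm{\bu'_n}\leq\eta\norm{u'},
\]
so Lemma~\ref{lem:parseval} applies to $u'$. Let $S$ be the set of $\zeta$ for which $\norm{(A-r_i\zeta I)\hat{u}'(\zeta)}\geq1600\eta\norm{\hat{u}'(\zeta)}$. It carries at most a $200^{-2}$ fraction of $\sum_\zeta\norm{\hat{u}'(\zeta)}^2$. By agreement and Parseval's identity, it carries at most a $0.02^2$ fraction of $\sum_\zeta\norm{\hat{u}(\zeta)}^2$.

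The vector $\bh$ is independent of both runs, and $\E_\bh|\inner{\bh,\hat{u}(\zeta)}|^2=\norm{\hat{u}(\zeta)}^2$. Applying (\ref{eq:smallball}) with $t=0.02$ to the sum of the sampling weights, we see that $\zeta\in S$ with probability at most $0.02e+0.02<1/2$. Therefore,
\begin{equation}\label{eq:step1}
\Pr(G_i,\text{ the runs agree})\leq2p_i+\nu .
\end{equation}

\emph{Step 2: Disagreement implies that the recorded noise is amplified.} For a sequence of batches $\tilde\omega$ and a radius $r$, define
\[
W(\tilde\omega,r)=\sum_{k=1}^{n+m}\sum_{l=1}^J\sum_{t=k}^{n+m}r^{-2(t-k+1)}\norm{M_{k,t}(\tilde\omega)\,\bxi_{k,l}}^2 .
\]
Condition on $f\neq0$. For each scale $\tau=2^j\norm{f}/\eta$, where $1\leq j\leq2\Lambda^2$, let $F_\tau(\omega)$ be the projection of the sequence $u/\tau$ onto the unit ball. Let $V_\tau$ be the corresponding quantity in Lemma~\ref{lem:hybrid}. By that lemma and Markov's inequality, except with probability $2\Lambda^2\cdot4\cdot400^2\beta\leq\nu$, every scale satisfies
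\begin{equation}\label{eq:either}
\norm{F_\tau(\omega)-F_\tau(\omega')}\leq1/400\qquad\text{or}\qquad V_\tau>\beta .
\end{equation}
If $G_i$ holds and $u$ is regular, then $1\leq\eta\norm{u}/\norm{f}\leq3Ne^{\Lambda^2}$, so one of the scales satisfies $\tau/4<\norm{u}\leq\tau/2$. At this scale, the first alternative in (\ref{eq:either}) implies that neither projection is active, and hence that the runs agree. So if they disagree, $V_\tau>\beta$.

Now fix $\omega,\omega'$ with $V_\tau>\beta$ at this scale. In the run driven by $(\omega_{<k},B,\omega'_{>k})$, replacing $B$ by $B^\circ$ changes the term at time $t\geq k$ by a vector of norm at most
\[
r_i^{-(t-k+1)}\norm{M_{k,t}(\omega')(B-B^\circ)\bu_{k-1}},
\]
and leaves the earlier terms unchanged. Let $Z_{k,l}$ be the minimum of $4$ and the $(k,l)$ summand of $JW(\omega',r_i)/\tau^2$. These variables are independent, and since the projection is $1$-Lipschitz, $\E[Z_{k,l}]$ is at least twice the $k$-th variance in $V_\tau$. Thus, their sum has mean $\mu\geq2J\beta$ and variance at most $4\mu$. By Chebyshev's inequality, the sum is at least $J\beta$, except with probability $8/(J\beta)=\nu$. In that case, $W(\omega',r_i)\geq\beta\tau^2\geq\beta\norm{u}^2$. Hence,
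\begin{equation}\label{eq:step2}
\Pr(G_i,\text{ the runs disagree})\leq\pi+3\nu,\qquad\text{where }\pi=\Pr\left(G_i,~W(\omega',r_i)\geq\beta\norm{u}^2\right).
\end{equation}

\emph{Step 3: Amplified noise gives $G_{i+1}$.} For $h=1,\ldots,m$, let $\omega^+_h$ be $\omega^+$ with its first $h$ batches removed. Like $\omega'$, it is an i.i.d. sequence, independent of $f$, $\omega$ and the vectors $\bxi_{k,l}$. So each of the $m$ events $\{G_i,~W(\omega^+_h,r_i)\geq\beta\norm{u}^2\}$ has probability $\pi$. The fraction of these events which occur lies in $[0,1]$ and has mean $\pi$, so it is at least $\nu$ with probability at least $\pi-\nu$. Assume that this happens and that $\omega^+$ is regular.

We next pass from $r_i$ to $r_{i+1}=r_ie^{1/D}$, where $D=\min\{3N,2\Lambda^2/\Delta_i\}\geq1$. Terms of $W$ with $t-k\leq D$ keep at least an $e^{-4}$ fraction of their value. For the remaining terms, regularity gives $\norm{M_{k,t}}r_i^{-(t-k)}\leq e^{-\Lambda^2}$. Since $\sum_{k,l}\norm{\bxi_{k,l}}^2\leq4s^2\norm{u}^2$, these terms sum to at most $12Ne^{-2\Lambda^2}(s/\eta)^2\norm{u}^2\leq\beta\norm{u}^2/2$. Therefore,
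\begin{equation}\label{eq:shifts}
\sum_{h=1}^mW(\omega_h^+,r_{i+1})\geq\frac{\nu m\beta}{2e^4}\norm{u}^2 .
\end{equation}

Let $f^+,u^+$ be the input and the first run of round $i+1$, and fix everything except the Gaussians $g_j,\alpha_{k,l}$ which define $f^+$. The run $u^+$ is bilinear in these two families. So $\E\norm{u^+}^2$ is the sum, over all $j,k,l$, of the squared norm of the response to the single input $\bxi_{k,l}$ at time $j$. Keep only the indices $j=k+h$, and the response at times $t+h\leq n+2m$, which precede the damping. This shows that $\E\norm{u^+}^2$ is at least the left-hand side of (\ref{eq:shifts}).

Applying (\ref{eq:smallball}) once to each family gives $\norm{u^+}^2\geq\nu^2\,\E\norm{u^+}^2$, except with probability $2e\nu$. By Markov's inequality, $\norm{f^+}^2\leq12Ns^2\norm{u}^2/\nu$, except with probability $\nu$. When both hold, $u^+$ and $f^+$ are non-zero and
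\[
\frac{\norm{u^+}^2}{\norm{f^+}^2}\geq\frac{\nu^4\beta m}{24e^4Ns^2}=\frac{\Lambda^2}{24e^4\eta^2}\geq\frac{1}{\eta^2}.
\]
Thus, $\Pr(G_{i+1})\geq\pi-9\nu$. Combining this with (\ref{eq:step1}) and (\ref{eq:step2}) proves the lemma.
\end{proof}

Summing Lemma~\ref{lem:round} over the rounds gives $2\sum_ip_i\geq\Pr(G_1)-13/\Lambda$. We now remove the conditioning on $r_1$. Let $r_1'$ be the value of (\ref{eq:radius}), with $n=N$, for the starting vector and batches of the first run in round $1$. It is an independent copy of $r_1$, and $r_1'\geq r_1$ implies $G_1$. Writing both as quantiles of independent uniform variables shows that $\Pr(r_*\leq r_1\leq r_1')\geq1/8$. Hence,
\[
\sum_{i\leq\Lambda^3}\Pr\left(r_1\geq r_*,\text{ and round $i$ reports a candidate with residual at most }1600\eta\right)\geq\frac{1}{32}.
\]
So with probability at least $1/(32\Lambda^3)$, one repetition reports such a candidate with $|z|\geq r_*$. With probability at least $1-\delta/2$, some repetition does. This candidate is accepted, and every accepted candidate has residual at most $1700\eta+s\leq\epsilon$. The output is therefore $\epsilon$-leading.

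Finally, the algorithm uses $\tilde{\Ocal}(1/\epsilon)$ batches of $\tilde{\Ocal}(1+b^2/\epsilon^2)$ samples each, and multiplies each batch by one vector. An input is specified by one vector and at most $3N$ scalars, and the weights of $\zeta$ are computed from the stored scalars $\inner{\bh,\bu_k}$. This gives the memory bound.

\subsection{Proof of Thm.~\ref{thm:lower}}\label{subsec:lower}

The hard matrix hides the leading eigenvector next to two large blocks. The first has eigenvalues spread over the circle of radius $1/2$, so separating $\bv$ from it takes a polynomial of degree about $\log(d)/\gamma$. The second is nilpotent, but amplifies noise by a factor of about $1/\epsilon$ relative to the circle. We will show that this forces the algorithm to spend $\tilde{\Omega}(b^2/\epsilon^2)$ queries on each unit of degree.

\paragraph{The instance.} We may assume that $T\geq1$. Let $n=T+1$ and $j=\lfloor\log_2(1/\epsilon)\rfloor-2$. Let $P$ be the smallest multiple of $j$ which is at least $n$, and let $D=\lfloor(d-1)/(2P)\rfloor$. For suitable constants, the hypotheses give $n\leq d^{1/16}$, $D\geq d^{3/4}$ and $2PD\geq3d/4$. Let $S$ be the cyclic shift on $\C^P$, let $K$ be the $j\times j$ nilpotent Jordan block, and define
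\[
A_0=\tfrac12S\oplus(K\otimes I_{P/j}),\qquad A=(\tfrac12+\gamma)\oplus(A_0\otimes I_D)\oplus0,
\]
where the zero block pads the dimension to $d$. Let $\bv$ be the first basis vector.

For $|z|\geq1/2$, we have $\norm{(zI-K)^{-1}}\leq2^{j+1}\leq1/(2\epsilon)$. Hence, for $|z|\geq\frac12+2\epsilon$ and $\bx\perp\bv$, we have $\norm{A\bx-z\bx}\geq2\epsilon\norm{\bx}$. This implies the first two claims of the theorem, which are invariant under unitary conjugation.

The samples are $UAU^*+\sigma G_t$. Here $U$ is a Haar unitary matrix, drawn once, $\sigma=b/3$, and $G_t$ has i.i.d. centered complex Gaussian entries of variance $1/d$. To meet the boundedness assumption, replace $G_t$ by $0$ when $\norm{G_t}>3$. This preserves the mean, and affects a queried sample with probability at most $Te^{-\Omega(d)}$, so we ignore it from now on. By averaging, it suffices to prove the third claim for a random $U$ and a deterministic algorithm.

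\paragraph{Reduction to linear combinations.} As in the reductions to Krylov methods in \cite{chewi,bakshi}, we use the fact that a new direction is no better than a random one. By linearity, we may assume that each query is a unit vector, orthogonal to the earlier queries to the same sample. Then each response contains fresh Gaussian noise. Multiplying all vectors by $U^*$, the queries $\bw_t$ and responses $\by_t$ satisfy
\[
\by_t=A\bw_t+\sigma\bx_t,
\]
with independent $\bx_t\sim\mathcal{CN}(0,I/d)$. Treat the output as one more query $\bw_n$.

Reveal $U$ only on the span of the queries and responses seen so far. Given everything revealed, $U$ is a uniformly random isometry between the two orthogonal complements. So the component of $\bw_t$ orthogonal to the earlier vectors points in a uniformly random direction, which we may generate by projecting an independent $\bg_t\sim\mathcal{CN}(0,I/d)$. By induction,
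\[
\bw_t\in\mathrm{span}\{\bg_1,\ldots,\bg_t,\by_1,\ldots,\by_{t-1}\}.
\]
Collect these vectors as columns of $d\times n$ matrices $W,G,X$. Then $W=GF+(AW+\sigma X)H$ for some $n\times n$ matrices $F,H$, where $H$ is strictly upper triangular. Iterating this identity,
\begin{equation}\label{eq:expand}
W=\sum_{k=0}^TA^kZQH^k,\qquad\text{where}\qquad Z=\begin{pmatrix}G&X\end{pmatrix},\quad Q=\begin{pmatrix}F\\ \sigma H\end{pmatrix}.
\end{equation}
The matrices $Q,H$ depend on $Z$, so we need a bound which holds for all coefficients simultaneously.

\begin{lemma}\label{lem:gram}
Let $m_k=\frac12\left(4^{-k}+\max\{0,1-k/j\}\right)$. With probability at least $1-64n^4/D$, all $\mathbf{q}_0,\ldots,\mathbf{q}_T\in\C^{2n}$ satisfy
\[
\Big\|\sum_{k=0}^TA^kZ\mathbf{q}_k\Big\|^2\geq\frac12\sum_{k=0}^Tm_k\norm{\mathbf{q}_k}^2 .
\]
\end{lemma}
\begin{proof}
For $0\leq k,l\leq T$, the trace of $(A_0^k)^*A_0^l$ is $2Pm_k$ if $k=l$, and $0$ otherwise. Let $\mathbf{z}_i$ be the part of the $i$-th column of $Z$ in the block of $A_0\otimes I_D$. Consider the Gram matrix of the $2n^2$ vectors $(A_0^k\otimes I_D)\mathbf{z}_i/\sqrt{m_k}$. Its mean is $(2PD/d)I\succeq\frac34I$, and each entry has variance
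\[
\frac{D\norm{(A_0^k)^*A_0^l}_F^2}{d^2m_km_l}\leq\frac{D(2P)^2}{d^2}\leq\frac1D .
\]
By Markov's inequality, it is within $1/4$ of its mean in Frobenius norm, with the stated probability.
\end{proof}

We also need an inequality for nilpotent matrices, which is due to Gil' \cite{gil}. We include the short proof.

\begin{lemma}\label{lem:nilpotent}
If $E$ is strictly upper triangular and $\norm{E}_F^2\leq\tau$, then $\norm{E^l}_F^2\leq\tau^l/l!$ for all $l\geq1$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $\norm{E^l\be_t}^2\leq\norm{E\be_t}^2\sum_{t'<t}\norm{E^{l-1}\be_{t'}}^2$. Iterating this gives
\[
\norm{E^l}_F^2\leq\sum_{t_1<\cdots<t_l}\prod_{i=1}^l\norm{E\be_{t_i}}^2\leq\frac{\tau^l}{l!}.\qedhere
\]
\end{proof}

\paragraph{Bounding the degree.} With probability at least $0.95$, the event in Lemma~\ref{lem:gram} holds and $\norm{\bv^*Z}^2\leq100n/d$. Assume both. Since each $\bw_t$ has unit norm, (\ref{eq:expand}) gives
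\begin{equation}\label{eq:budget}
\sum_{k=0}^Tm_k\norm{QH^k\be_t}^2\leq2\qquad\text{for all }t.
\end{equation}
We use this in two ways. First, since $m_k\geq4^{-k}/2$, every column of $Q(H/2)^k$ has norm at most $2$. Second, suppose that $b>0$. We have $m_{j-1}\geq1/(2j)$, and $QH^{j-1}$ contains $\sigma H^j$ as a block. Hence,
\[
\norm{(H/2)^j}_F^2\leq\tau,\qquad\text{where}\qquad\tau=\frac{4jn}{\sigma^24^j}=\Ocal\left(\frac{jT\epsilon^2}{b^2}\right).
\]
(If $j-1>T$, this holds because $H^j=0$. If $b=0$, we set $\tau=\infty$.)

By (\ref{eq:expand}), the output satisfies
\[
|\inner{\bv,\bw_n}|\leq10\sqrt{\frac nd}\,\sum_{k=0}^T(1+2\gamma)^k\norm{Q(H/2)^k\be_n}.
\]
Let $l=\lfloor k/j\rfloor$, and recall that $2\gamma j\leq1$. There are two cases:
\begin{itemize}
\item If $l\leq e^5\tau$, then $k\leq\min\{T,e^5j\tau\}+j$. The $k$-th summand is therefore at most $2e\exp(2\gamma\min\{T,e^5j\tau\})$.
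\item If $l>e^5\tau$, then Lemma~\ref{lem:nilpotent} gives $\norm{(H/2)^{lj}}\leq(e\tau/l)^{l/2}\leq e^{-2l}$. Since $\norm{Q(H/2)^{k-lj}}\leq2\sqrt{n}$, the summand is at most $e^{l+1}\cdot2\sqrt{n}\,e^{-2l}\leq2\sqrt{n}$.
\end{itemize}
The assumed bound on $T$, with a sufficiently small $c$, ensures that $2\gamma\min\{T,e^5j\tau\}\leq\frac18\log d$. Summing over $k$, we conclude that
\[
|\inner{\bv,\bw_n}|\leq60n^2d^{-1/2}d^{1/8}\leq60d^{-1/4}\leq\frac12,
\]
which proves the theorem.

\end{document}
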